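# Distribution-free accuracy of cross-validation for kernelized least-squares with held-out groups and basis vectors

Claude

*Autonomous unpublished manuscript*

**Abstract** Cross-validation (CV) for sparse regularized least-squares (RLS) can be computed at the cost of training, even if groups of dependent examples are held out together with their basis vectors. We ask whether the result measures the performance of the trained predictor. For every kernel and every distribution of groups with finite second moments, we prove that the hypothesis stability of RLS and the mean squared error of CV are $\tilde O(\sqrt{r/m})$ for most numbers $m$ of groups, where $r$ is the group size. The regularization parameter enters only through its logarithm, whereas earlier distribution-free bounds depend on it polynomially. The same holds for sparse RLS with a diagonally shifted kernel, for most sample and basis sizes. For ordinary RLS the rate is optimal up to logarithms. We also show that taking one basis vector from every group, or retaining held-out basis vectors, can cause a constant bias.

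**Keywords** Cross-validation · Hypothesis stability · Regularized least-squares · Sparse basis expansions · Clustered data · Polynomial threshold functions

## 1 Introduction

Regularized least-squares (RLS), or kernel ridge regression, returns the predictor

$$\operatorname*{argmin}_{f\in\mathcal F}\Big\{\sum_i\big(f(x_i)-y_i\big)^2+\lambda\|f\|_{\mathcal F}^2\Big\},\tag{1}$$

where $\mathcal F$ is the reproducing kernel Hilbert space of a kernel $k$. *Sparse RLS* restricts (1) to the span of the functions $k(\cdot,x_i)$ for a subset of the inputs, called the basis vectors.

Cawley and Talbot (2004) gave a fast leave-one-out algorithm for sparse RLS. Pahikkala, Suominen and Boberg (2012) showed that whole groups of examples, and the basis vectors among them, can be held out within the cost of training. Their motivation was statistical. Examples often come in dependent groups, such as the parses of a sentence, and the quantity of interest is usually the performance of the predictor actually trained. They pointed out that holding out data, and basis vectors in particular, might change this predictor too much. In their experiment, however, the bias was small and seemed not to depend on $\lambda$.

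How much a predictor changes when data is held out is measured by its *hypothesis stability*, which controls the error of cross-validation (CV) (Rogers and Wagner 1978; Devroye and Wagner 1979). Nearest-neighbour rules are stable under every distribution. For RLS, the distribution-free bounds that we know of deteriorate polynomially in $1/\lambda$ (Bousquet and Elisseeff 2002; Celisse and Guedj 2016). In the scaling of (1), the uniform stability bound for a normalized kernel is vacuous for $\lambda\le1$, while the grids of Pahikkala et al. reach down to $2^{-15}$.

Sharper results for small $\lambda$ assume independence or concentration properties of the features (Patil et al. 2021; Hastie et al. 2022; Misiakiewicz and Saeed 2024). Other analyses take stability as a hypothesis (Barber et al. 2021; Amann et al. 2023), although it is hard to certify by black-box tests (Kim and Barber 2023). Bagging enforces stability without distributional assumptions (Soloff et al. 2024), but it changes the predictor.

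There is a reason for this situation: weakly regularized least-squares is unstable when the sample size is near the interpolation threshold. We prove that no kernel and no distribution can make it unstable at many sample sizes. Let the data consist of independent groups of at most $r$ examples, with arbitrary dependence inside a group, and consider any $W$ consecutive values, up to $M$, of the number of groups. Our results are the following.

- Averaged over these values, the hypothesis stability of RLS and the mean squared error of CV are at most of order
$$\sqrt{r/W}\;\log^{3/2}(M/\lambda)\,\log^2(2rW),$$
apart from a second moment that also appears under the logarithm. For bounded $r$ and $W$ proportional to $M$, this tends to zero even for $\lambda=\exp(-M^{0.33})$.
- The same bound holds for sparse RLS with removal of basis vectors, if the number of groups supplying basis vectors is also averaged over $W$ values. The diagonal shift of the kernel matrix enters only logarithmically.
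- For ordinary RLS and $r\ge2$, the rate $\sqrt{r/W}$ is optimal up to logarithms. In particular, the averaging cannot be dropped.
- If every group supplies one basis vector, CV can have a constant bias at every sample size in a range $[M,2M]$. If held-out basis vectors are retained, the bias can be proportional to the fraction of basis vectors, even for independent examples.

The proof shows that, on suitably chosen random subsets of the groups, a least-squares prediction is close to a low-degree polynomial in the indicators of which groups are present. We then apply the recent solution of the asymptotic Gotsman–Linial conjecture (Gotsman and Linial 1994; OpenAI 2026).

Section 2 defines the quantities under study, and Sect. 3 puts both versions of RLS in a common form. Section 4 proves the central inequality, and Sect. 5 applies it to CV. Section 6 gives the lower bounds, and Sect. 7 concludes.

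## 2 Preliminaries

The letters $C$ and $c$ denote positive absolute constants. A *group* $Z$ is a sequence of at most $r$ examples $(x,y)$, a nonempty subset of whose inputs is *marked* as eligible for the basis. The marking is part of the group, so it may be randomized or depend on the group's own labels. Let $Z,Z_1,Z_2,\dots$ be independent and identically distributed groups such that, for some $\kappa\ge1$,

$$\mathrm E\sum_{(x,y)\in Z}\big(k(x,x)+y^2\big)\le\kappa.\tag{2}$$

We take $0<\lambda\le1$. Larger values reduce to $\lambda=1$ by rescaling the kernel.

Let $f_{m,n}$ be the sparse RLS predictor trained on $Z_1,\dots,Z_m$, with the marked inputs of $Z_1,\dots,Z_n$ as basis vectors. In distribution, this is the same as choosing the $n$ groups at random. Ordinary RLS is the case in which all inputs are marked and $n=m$. There we drop the index $n$.

Performance on a group is measured by

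$$p(f,Z)=\frac1{|Z|}\sum_{(x,y)\in Z}\psi_y\big(f(x)\big),$$

where each $\psi_y:\mathbb R\to[0,1]$ is *admissible*, meaning that it is 1-Lipschitz and has total variation at most 2. Writing $[t]$ for $t$ clipped to $[-1,1]$, our main example is the clipped squared error

$$\psi_y(t)=\tfrac14\big([y]-[t]\big)^2.\tag{3}$$

The truncated squared error $\min\{(y-t)^2/4,1\}$ and the ramp loss are also admissible. The performance of a predictor is $R(f)=\mathrm E_Z\,p(f,Z)$.

For $f=f_{m,n}$, let $f^{(i)}$ be obtained by removing $Z_i$ from both the training set and the basis. The estimate computed by the algorithm of Pahikkala et al. (2012), with groups as hold-out sets, is

$$\mathrm{CV}_{m,n}=\frac1m\sum_{i=1}^m p(f^{(i)},Z_i).$$

We study its mean squared error and the hypothesis stability,

$$\mathrm{MSE}_{m,n}=\mathrm E\big(\mathrm{CV}_{m,n}-R(f)\big)^2,\qquad \beta_{m,n}=\frac1m\sum_{i=1}^m\mathrm E\big|p(f^{(i)},Z)-p(f,Z)\big|.$$

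The following is the classical argument of Rogers and Wagner (1978), adapted to our setting.

**Lemma 1** *For $m\ge2$ and $1\le n\le m$,*
$$\mathrm{MSE}_{m,n}\le\frac1{2m}+2\beta_{m,n}+\frac{4n}m\,\beta_{m-1,n-1}+\frac{4(m-n)}m\,\beta_{m-1,n},$$
*where the last term is absent if $n=m$.*

*Proof* Put $\xi_i=p(f^{(i)},Z_i)-R(f^{(i)})$. Then $\mathrm{CV}-R(f)$ is the mean of the $\xi_i$ plus the mean of the differences $R(f^{(i)})-R(f)$. The latter mean has second moment at most $\beta_{m,n}$.

For $j\ne i$, define $f^{(i,j)}$ and $\xi_i^{(j)}$ by also removing $Z_j$. Since $\xi_j$ has mean zero given the other groups,
$$\mathrm E\,\xi_i\xi_j=\mathrm E(\xi_i-\xi_i^{(j)})\xi_j\le2\,\mathrm E\big|p(f^{(i)},Z)-p(f^{(i,j)},Z)\big|.$$
Sum over $i$ and $j$, and use $\mathrm E\xi_i^2\le1/4$ and $(s+t)^2\le2s^2+2t^2$. □

We use three known results.

**(T1)** (OpenAI 2026, main theorem.) Let $g$ be a real polynomial of degree at most $d$, and let $x$ be uniform on $\{-1,1\}^\nu$. The expected number of coordinates whose reversal changes $\mathbf 1\{g(x)\ge0\}$ is at most $8d\sqrt\nu$. Since the source is a recent preprint, its proof is recalled in the Appendix.

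**(T2)** (A consequence of Tropp 2012, Theorem 3.6.) If $\mathbf Y_j$ are independent symmetric $D\times D$ random matrices with $\mathrm E\,e^{\mathbf Y_j}\preceq\mathbf I$, then $\Pr\{\lambda_{\max}(\sum_j\mathbf Y_j)\ge s\}\le De^{-s}$.

**(T3)** (Chebyshev approximation; see Shewchuk 1994.) For $0<x_0<x_1$ and $d\ge1$, there is a polynomial $\pi$ of degree below $d$ with $|1-x\pi(x)|\le2\exp(-2d\sqrt{x_0/x_1})$ on $[x_0,x_1]$.

## 3 A common form for ordinary and sparse regularized least-squares

Let $X$, $\mathbf y$ and $\mathbf K$ be the training inputs, the labels and the kernel matrix. Ordinary RLS predicts

$$f(x)=k(x,X)(\mathbf K+\lambda\mathbf I)^{-1}\mathbf y.\tag{4}$$

Sparse RLS with basis $\mathcal B$ is (4) with the kernel $\tilde k(x,x')=k(x,X_{\mathcal B})(\mathbf K_{\mathcal{BB}})^+k(X_{\mathcal B},x')$, which satisfies $\tilde k(x,x)\le k(x,x)$ (Quiñonero-Candela and Rasmussen 2005). If $\mathbf K$ is positive definite, the normal equations also give

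$$f(x)=k(x,X_{\mathcal B})\big((\mathbf K^2+\lambda\mathbf K)_{\mathcal{BB}}\big)^{-1}(\mathbf{Ky})_{\mathcal B}.\tag{5}$$

Removing training examples in (4) and removing basis vectors in (5) both amount to passing to a principal submatrix.

We therefore consider a positive definite matrix $\mathbf P$ whose indices are divided into blocks $0,1,\dots,N$. Blocks $1,\dots,N$ have at most $r$ indices each. Block 0 is arbitrary and may be empty. For vectors $\mathbf u,\mathbf v$ and $T\subseteq\{1,\dots,N\}$, write $\bar T=T\cup\{0\}$ and

$$F(T)=\mathbf u_{\bar T}^{\mathrm T}(\mathbf P_{\bar T\bar T})^{-1}\mathbf v_{\bar T}.\tag{6}$$

For $V$ disjoint from $\bar T$, denote the Schur complement by
$$\mathbf P[V|T]=\mathbf P_{VV}-\mathbf P_{V\bar T}(\mathbf P_{\bar T\bar T})^{-1}\mathbf P_{\bar TV}.$$
It decreases in the semidefinite order as $T$ grows, and its eigenvalues lie between the extreme eigenvalues of $\mathbf P$. It can be formed in stages. Its inverse is the $VV$ block of the inverse of the principal submatrix on $V\cup\bar T$.

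With $\mathbf Q=\mathbf P[V|T]$, block inversion gives vectors $\tilde{\mathbf u},\tilde{\mathbf v}$ such that, for all $Y\subseteq V$,

$$F(T\cup Y)=F(T)+\tilde{\mathbf u}_Y^{\mathrm T}(\mathbf Q_{YY})^{-1}\tilde{\mathbf v}_Y.\tag{7}$$

The same identity with $\mathbf v=\mathbf u$ shows that

$$\tilde{\mathbf u}_Y^{\mathrm T}(\mathbf Q_{YY})^{-1}\tilde{\mathbf u}_Y\le\|\mathbf P^{-1}\|\,\|\mathbf u\|^2,\tag{8}$$

and likewise for $\tilde{\mathbf v}$. The forms in (7) and (8) are unaffected by invertible changes of coordinates within the blocks.

## 4 Variation of a prediction along a random ordering

**Proposition 2** *Suppose that the eigenvalues of $\mathbf P$ lie in $[1/\Lambda,\Lambda]$ and that $\|\mathbf u\|,\|\mathbf v\|\le\Lambda$. Put $L=\log(e\Lambda N)$. Order the blocks $1,\dots,N$ uniformly at random, and let $T_i$ consist of the first $i$ of them. Then, for every admissible $\psi$,*
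$$\mathrm E\sum_{i=1}^N\big|\psi(F(T_i))-\psi(F(T_{i-1}))\big|\le C\sqrt{rN}\,L^{3/2}\log^2(2rN).$$

Approximating the inverse in (6) directly would require a degree polynomial in $\Lambda$. We avoid this in three steps. First, bounds on the diagonal blocks of a matrix and of its inverse yield a polylogarithmic condition number after a random restriction. Second, blocks that obey such bounds have small total influence. Third, every block obeys them on a short enough stretch of the ordering, and few blocks need very short stretches.

Throughout this section,
$$s=\log(2rN^2),\qquad d=\lceil3s\log(2\Lambda^3N)\rceil\le CL\log(2rN).$$

The first step is related to restricted invertibility (Bourgain and Tzafriri 1987) and to the analysis of uniform column sampling (Bach 2013).

**Lemma 3** *Let $\mathbf H$ be positive definite, with at most $N$ blocks of size at most $r$ and no block 0. Suppose that $\mathbf H_{jj}\preceq\mathbf I$ and $(\mathbf H^{-1})_{jj}\preceq2\mathbf I$ for every block $j$. Assign the blocks independently to sets $V$, $V_1$ and $V_0$, where $V$ has probability $q$ and each of the others has probability at least $q/2$. With probability at least $1-1/N$, all eigenvalues of $\mathbf Q=\mathbf H[V|V_1]$ lie in $[1/(8s),4s]$.*

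*Proof* Let $\mathbf B_j$ be the $j$th column block of $\mathbf B=\mathbf H^{1/2}$. Then $\mathbf 0\preceq\mathbf B_j\mathbf B_j^{\mathrm T}\preceq\mathbf I$. Let $\xi_j$ equal $1/4$, $-1$ or $0$ according as $j$ belongs to $V$, $V_1$ or $V_0$. For $x\in[0,1]$, convexity gives
$$\mathrm E\,e^{\xi_jx}\le1+q(e^{1/4}-1)x-\tfrac q2(1-e^{-1})x\le1.$$
By (T2), $\sum_j\xi_j\mathbf B_j\mathbf B_j^{\mathrm T}\preceq s\mathbf I$ except with probability $rNe^{-s}=1/(2N)$.

Let $\boldsymbol\Pi$ project onto the orthogonal complement of the columns of $\mathbf B_{V_1}$. Multiplying the last inequality by $\boldsymbol\Pi$ on both sides removes the negative terms and gives $\|\boldsymbol\Pi\mathbf B_V\|^2\le4s$. Since $\mathbf Q=\mathbf B_V^{\mathrm T}\boldsymbol\Pi\mathbf B_V$, we obtain $\|\mathbf Q\|\le4s$.

Block inversion gives $\mathbf Q^{-1}=\mathbf H^{-1}[V|V_0]$. The same argument, applied to $\mathbf H^{-1}/2$ with $V_0$ and $V_1$ exchanged, gives $\|\mathbf Q^{-1}\|\le8s$ except with probability $1/(2N)$. □

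Define the effect of block $j$ at $T$ as
$$D_j(T)=\big|\psi(F(T\cup\{j\}))-\psi(F(T\setminus\{j\}))\big|.$$
For $T^-\subseteq T^+$, call a block $j\in T^+\setminus T^-$ *calm between $T^-$ and $T^+$* if

$$\mathbf P[j|T^-]\preceq2\,\mathbf P[j|T^+\setminus\{j\}].\tag{9}$$

**Lemma 4** *Under the assumptions of Proposition 2, let $J$ be a set of blocks that are calm between $T^-$ and $T^+$. Let $T$ contain $T^-$ and, independently with probability $\theta\in(0,1)$, each block of $T^+\setminus T^-$. With $q=\min(\theta,1-\theta)$,*
$$\sum_{j\in J}\mathrm E\,D_j(T)\le19\,d\sqrt{|J|/q}.$$

*Proof* Condition on $S=T\setminus J$. Choose coordinates in each block $j\in J$ so that $\mathbf P[j|T^-]=\mathbf I$, and put $\mathbf H=\mathbf P[J|S]$. Since $S\supseteq T^-$, we have $\mathbf H_{jj}\preceq\mathbf I$. Since $S\cup J\subseteq T^+$, condition (9) gives
$$(\mathbf H^{-1})_{jj}=\mathbf P[j|(S\cup J)\setminus\{j\}]^{-1}\preceq2\mathbf I.$$

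Assign the blocks of $J$ independently to $V$, $V_1$ and $V_0$ with probabilities $q$, $\theta-q/2$ and $1-\theta-q/2$. Let $Y$ be a uniformly random subset of $V$. Then $S\cup V_1\cup Y$ has the conditional law of $T$. As $D_j(T)$ does not depend on the assignment of $j$ itself,

$$\sum_{j\in J}\mathrm E\,D_j(T)=\frac1q\,\mathrm E\sum_{j\in V}D_j(S\cup V_1\cup Y).\tag{10}$$

Fix an assignment for which the conclusion of Lemma 3 holds. Take $\pi$ from (T3) for the interval $[1/(8s),4s]$. In the notation of (7), put
$$g(Y)=F(S\cup V_1)+\tilde{\mathbf u}_Y^{\mathrm T}\pi(\mathbf Q_{YY})\tilde{\mathbf v}_Y.$$
The eigenvalues of every $\mathbf Q_{YY}$ lie in the same interval. Hence (7), (8) and the Cauchy–Schwarz inequality give
$$|F(S\cup V_1\cup Y)-g(Y)|\le2\Lambda^3e^{-d/(3s)}\le1/N.$$
If $\mathbf E$ is the diagonal indicator matrix of $Y$, then $\tilde{\mathbf u}_Y^{\mathrm T}(\mathbf Q_{YY})^i\tilde{\mathbf v}_Y=\tilde{\mathbf u}^{\mathrm T}\mathbf E(\mathbf{QE})^i\tilde{\mathbf v}$. Thus $g$ is a polynomial of degree at most $d$ in the $|V|$ block indicators.

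For real $z$ and $z'$,
$$|\psi(z)-\psi(z')|\le\int|\psi'(t)|\,\big|\mathbf 1\{z\ge t\}-\mathbf 1\{z'\ge t\}\big|\,\mathrm dt.$$
Applying (T1) to each polynomial $g-t$ and using $\int|\psi'|\le2$, we get
$$\mathrm E_Y\sum_{j\in V}D_j\le16d\sqrt{|V|}+2|V|/N\le18d\sqrt{|V|}.$$
These assignments therefore contribute at most $18d\sqrt{q|J|}$ to the expectation on the right of (10). The remaining assignments have probability at most $1/N$. By the Cauchy–Schwarz inequality, they contribute at most $(\mathrm E|V|^2/N)^{1/2}\le\sqrt{q|J|}$. □

The last step uses a log-determinant potential. Such potentials are familiar from information-gain bounds (Srinivas et al. 2010), and entropy plays a similar role in correlation rounding (Raghavendra and Tan 2012).

*Proof of Proposition 2* Generate the ordering from independent arrival times $U_j$, uniform on $[0,1)$, and let $T(t)=\{j:U_j<t\}$. We must bound $\mathrm E\sum_jD_j(T(U_j))$.

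The dyadic intervals of level $\ell$ have length $2^{-\ell}$. Call $j$ *calm at level $\ell$* if it is calm between $T(t_0)$ and $T(t_1)$, where $[t_0,t_1)$ is the interval of that level containing $U_j$.

The function $t\mapsto\log\det\mathbf P[j|T(t)\setminus\{j\}]$ is nonincreasing, is independent of $U_j$, and decreases by at most $2r\log\Lambda$ in total. If (9) fails, it decreases by more than $\log2$ between $t_0$ and $t_1$. At most $3rL$ intervals of any one level can have such a decrease. Consequently,

$$\Pr\{j\text{ is not calm at level }\ell\}\le3rL\,2^{-\ell}.\tag{11}$$

For an interval $I$ of level $\ell$, let $J_I$ consist of the blocks $j$ with $U_j\in I$ that are calm at level $\ell$ and at no smaller level. By (11) at level $\ell-1$, and trivially for $\ell=0$, the sum of $\mathrm E|J_I|$ over the $2^\ell$ intervals of level $\ell$ is at most $6rLN2^{-\ell}$. The Cauchy–Schwarz inequality gives a bound that is independent of the level:

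$$\sum_{I\text{ of level }\ell}\mathrm E\sqrt{|J_I|}\le\sqrt{6rLN}.\tag{12}$$

Now condition on which interval of level $\ell$ contains each arrival time. For $I=[t_0,t_1)$, this determines $T(t_0)$, $T(t_1)$ and $J_I$. The arrival times within $I$ remain independent and uniform. Given also $U_j=t_0+\theta(t_1-t_0)$, each other block arriving in $I$ precedes $j$ independently with probability $\theta$. By Lemma 4, the conditional expectation of $\sum_{j\in J_I}D_j(T(U_j))$ is at most
$$19d\sqrt{|J_I|}\int_0^1\frac{\mathrm d\theta}{\sqrt{\min(\theta,1-\theta)}}\le Cd\sqrt{|J_I|}.$$

By (12), the levels $0,\dots,\lceil\log_2N\rceil$ together contribute at most $Cd\sqrt{rLN}\log(2N)$. By (11), the expected number of blocks that are calm at none of these levels is at most $\min(N,3rL)\le\sqrt{3rLN}$, and each contributes at most 1. Substituting the bound on $d$ completes the proof. □

## 5 Accuracy of the hold-out error

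**Theorem 5** *Assume (2), and let the performance measure be admissible. Let $a,W\ge1$ be integers, let $M=a+W$, and put*
$$\mathcal E(t)=\sqrt{r/W}\;\log^{3/2}(e\kappa M/t)\,\log^2(2rW).$$

*(a) Ordinary RLS satisfies*
$$\frac1W\sum_{m=a+1}^{a+W}(\beta_m+\mathrm{MSE}_m)\le C\,\mathcal E(\lambda).$$

*(b) For every fixed $n$ with $1\le n<a$, sparse RLS satisfies*
$$\frac1W\sum_{m=a+1}^{a+W}(\beta_{m,n}+\mathrm{MSE}_{m,n})\le C\Big(\mathcal E(\lambda)+\frac na\Big).$$

*(c) Suppose that the kernel matrix of $M$ groups almost surely satisfies $\mathbf K\succeq\tau\mathbf I$, where $0<\tau\le1$. For every integer $b\ge1$ with $b+W<a$,*
$$\frac1{W^2}\sum_{m=a+1}^{a+W}\ \sum_{n=b+1}^{b+W}(\beta_{m,n}+\mathrm{MSE}_{m,n})\le C\,\mathcal E(\lambda\tau).$$

The condition in (c) is ensured by a diagonal shift, for which Pahikkala et al. (2012) used $\tau=10^{-7}$. Formally, each example receives an independent continuous tag, and $\tau$ is added to the kernel when two tags coincide.

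*Proof* Define the effects of one training group and of one group of basis vectors by
$$A_{m,n}=\mathrm E|p(f_{m,n},Z)-p(f_{m-1,n},Z)|,\qquad B_{m,n}=\mathrm E|p(f_{m,n},Z)-p(f_{m,n-1},Z)|.$$
A group that supplies basis vectors can be removed first from the basis and then from the training set. By exchangeability, for $1\le n<m$,

$$\beta_{m,n}\le A_{m,n}+A_{m,n-1}+\frac nmB_{m,n}.\tag{13}$$

For $n=0$ the predictor is zero, and $\beta_{m,0}=A_{m,0}=0$.

Let $\Sigma$ be one plus the sum of $k(x,x)+y^2$ over the examples in $Z,Z_1,\dots,Z_M$. The function $\log^{3/2}$ is concave on $[e,\infty)$, so (2) gives

$$\mathrm E\log^{3/2}(e\Sigma)\le C\log^{3/2}(e\kappa M).\tag{14}$$

We first vary the training set. Fix $n<a$. Condition on $Z$, on $Z_1,\dots,Z_{a-1}$, and on the unordered collection of $Z_a,\dots,Z_M$. The order of these last $N=W+1$ groups is uniform, and the basis does not depend on it.

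Take an example $(x,y)$ of $Z$. By (4), the predictions $f_{m,n}(x)$ for $m=a-1,\dots,M$ are the values $F(T_0),\dots,F(T_N)$ for
$$\mathbf P=\tilde{\mathbf K}+\lambda\mathbf I,\qquad\mathbf u=\tilde k(X,x),\qquad\mathbf v=\mathbf y.$$
These are formed from all $M$ groups, and the first $a-1$ groups make up block 0. Proposition 2 applies with $\Lambda=\Sigma/\lambda$ and $\psi=\psi_y$. Averaging over the examples of $Z$ and using (14), we obtain

$$\sum_{m=a}^{a+W}A_{m,n}\le CW\mathcal E(\lambda).\tag{15}$$

The same argument with $k$ in place of $\tilde k$ bounds $\sum_{m=a}^{a+W}\beta_m$ for ordinary RLS. Lemma 1 then gives (a), since the average of $1/(2m)$ is at most $C\mathcal E(\lambda)$. Lemma 1, (13), (15) and $B_{m,n}\le1$ give (b).

We next vary the basis. Fix $m$ with $a\le m\le M$, and condition on everything except the order of $Z_b,\dots,Z_{b+W}$. The training set does not depend on this order. By (5), the predictions $f_{m,n}(x)$ for $n=b-1,\dots,b+W$ again have the form (6). Now $\mathbf P$, $\mathbf u$ and $\mathbf v$ are the restrictions of $\mathbf K^2+\lambda\mathbf K$, $k(X,x)$ and $\mathbf{Ky}$ to the marked inputs of the first $b+W$ groups, and block 0 comes from the first $b-1$ groups.

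The eigenvalues of $\mathbf P$ lie in $[\lambda\tau,\Sigma^2]$, and both vectors have norm at most $\Sigma^2$. Proposition 2 with $\Lambda=\Sigma^2/(\lambda\tau)$, together with (14), gives
$$\sum_{n=b}^{b+W}B_{m,n}\le CW\mathcal E(\lambda\tau).$$
Combining this with (13), (15) and Lemma 1 proves (c). □

By Markov's inequality, each bound divided by $\delta$ holds at all but a fraction $\delta$ of the individual sizes. One can also obtain the averaged guarantee from any given number of groups, by discarding a uniformly random number of them below $W$ and drawing $n$ at random. This needs no additional training. It yields the following guarantee for selecting hyperparameters.

**Corollary 6** *Consider $h$ candidate pairs of a kernel and a regularization parameter in $[\lambda,1]$, all satisfying the assumptions of Theorem 5(c). Draw $m$ and $n$ uniformly from the two ranges, independently of each other and of the data. Let $g_1,\dots,g_h$ be the trained predictors, and let $\hat g$ be the one with the smallest CV estimate. Then*
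$$\mathrm E\Big[R(\hat g)-\min_iR(g_i)\Big]\le C\sqrt{h\,\mathcal E(\lambda\tau)}.$$

*Proof* The difference is at most twice the largest of the $h$ estimation errors. The square of that error is at most the sum of all $h$ squared errors. □

Taking $\psi_y(t)=(1+[t])/2$ and groups of size one gives a statement about the predictions themselves.

**Corollary 7** *For independent examples satisfying (2) and a new input $x$, ordinary RLS satisfies*
$$\frac1M\sum_{m=M+1}^{2M}\mathrm E\big|[f_m(x)]-[f_{m-1}(x)]\big|\le\frac{C\log^{3/2}(e\kappa M/\lambda)\log^2(2M)}{\sqrt M}.$$

For clipped RLS at most sample sizes, this supplies the out-of-sample stability assumed by Barber et al. (2021) and Amann et al. (2023).

## 6 Worst-case examples

Section 6.1 shows that the rate is optimal. Sections 6.2 and 6.3 examine two ways of handling basis vectors that Theorem 5 does not cover. All three examples use the clipped squared error (3).

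### 6.1 Optimality of the rate

A leave-one-out mean squared error of order $m^{-1/2}$ is known for the majority rule (see Nachum et al. 2025). We make RLS behave like a majority vote whose outcome is renewed after about $W/r$ groups.

**Proposition 8** *Let $r\ge2$, $a\ge1$, $W\ge Cr$ and $M=a+W$. There are a kernel and a distribution with $\kappa=3r$ such that ordinary RLS with $\lambda=M^{-66}$ satisfies*
$$\min(\beta_m,\mathrm{MSE}_m)\ge\frac{c\sqrt{r/W}}{\log^{3/2}(2r)}$$
*for at least $W/5$ of the values $a<m\le a+W$.*

*Proof* Put $q=\lfloor r/2\rfloor$, $w=\lfloor W/q\rfloor$ and $d_j=a+(j-1)w$ for $1\le j\le q$. We use the linear kernel on the orthogonal sum of the spaces $\mathbb R^{d_j}$. Let $\mathbf e$ be the sum of their first coordinate vectors, and set $\varepsilon=M^{-12}$ and $\eta=M^{-2}$.

For each $j$, a group contains an example $(\varepsilon^2\mathbf g_j,\varepsilon y_j)$, where the $\mathbf g_j\in\mathbb R^{d_j}$ and $y_j\in\mathbb R$ are independent standard Gaussians. Its other $r-q$ examples are *probes*. A probe has label 1, and its input is $\eta\mathbf e$ plus a unit vector orthogonal to all other inputs, realized by a continuous tag.

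Consider an $m$ such that $\nu=m-d_{j_*}\in[w/4,3w/4]$ for some $j_*$. There are at least $W/5$ such values. Let $\mathbf G_j$ and $\mathbf y_j$ collect the unscaled Gaussian data of the $m$ groups, and put
$$F=\sum_j(\mathbf G_j^+\mathbf y_j)_1.$$
Let $F^{(i)}$ be the same quantity without group $i$, and write $F'=F^{(m)}$.

*Distribution of $F$ and $F'$.* Given the inputs, $(F,F')$ is centered Gaussian, with variances $\sigma^2$ and $\sigma'^2$. The inverse Wishart mean gives
$$\mathrm E\|\mathbf G_j^+\|_{\mathrm F}^2=\frac{\min(m,d_j)}{|m-d_j|-1}.$$
By symmetry among the $d_j$ coordinates, term $j$ contributes at most $1/(|m-d_j|-1)$ to $\mathrm E\sigma^2$. The same holds with $m-1$ rows. Thus $\mathrm E\sigma^2$ and $\mathrm E\sigma'^2$ are at most $C\ell/w$, where $\ell=\log(2r)$.

Term $j_*$ is an ordinary least-squares coefficient. Its variance is the reciprocal of the residual sum of squares of the first column of $\mathbf G_{j_*}$ regressed on the other columns. This variance is $1/\chi$ with $m-1$ rows and $1/(\chi+\zeta^2)$ with $m$ rows, where $\chi\sim\chi^2_\nu$ and $\zeta\sim N(0,1)$ are independent. In particular, $\mathrm E\sigma^{-1}\le\sqrt w$, so

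$$\Pr\{|F|\le t\}\le t\sqrt w\qquad(t>0).\tag{16}$$

Given the inputs, the Gauss–Markov theorem shows that the change in term $j_*$ on deleting group $m$ is independent of that term. It is also independent of the other terms of $F$ and $F'$. Hence the conditional variance of $F'$, given the inputs and $F$, is at least $1/\chi-1/(\chi+\zeta^2)$.

With probability at least $1/2$ over the inputs, this conditional variance is at least $c/w^2$, while $c/w\le\sigma^2\le C\ell/w$ and $\sigma'^2\le C\ell/w$. Take $t=1/(w\sqrt\ell)$. For such inputs and $|F|\le t$, the conditional mean of $F'$ has modulus at most $t\sigma'/\sigma\le C/w$. Each sign of $F'$ then has probability at least $c$. Therefore

$$\Pr\{|F|\le t,\ FF'<0\}\ge ct\sqrt{w/\ell}=\frac c{\ell\sqrt w}.\tag{17}$$

Let $\Xi$ be the fraction of indices $i$ with $FF^{(i)}<0$. By exchangeability, the left side of (17) equals $\mathrm E\,\Xi\,\mathbf 1\{|F|\le t\}$. The Cauchy–Schwarz inequality and (16) give

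$$\mathrm E\,\Xi^2\ge\frac c{\ell^{3/2}\sqrt w}.\tag{18}$$

*Transfer to RLS.* Outside an event of probability $O(M^{-3})$, we have $|F|\ge M^{-4}$, and the norms of all $\mathbf G_j^+$, all $\mathbf y_j$ and the Gaussian vectors of a test group are at most $M^3$.

Without the probes, the RLS weight vector in space $j$ is $1/\varepsilon$ times the ridge solution for $(\mathbf G_j,\mathbf y_j)$ with parameter $\lambda/\varepsilon^4=M^{-18}$. That solution differs from $\mathbf G_j^+\mathbf y_j$ by at most $M^{-18}\|\mathbf G_j^+\|^3\|\mathbf y_j\|\le M^{-6}$. The resulting prediction $z_0$ at a new probe therefore has the sign of $F$, and $|z_0|\ge3$.

After its private coefficient is optimized, each training probe adds $\frac\lambda{1+\lambda}(1-\eta\,\mathbf e^{\mathrm T}\mathbf w)^2$ to the objective for the weight vector $\mathbf w$. By the Sherman–Morrison formula, the actual prediction $z$ at a new probe satisfies
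$$1-z=\frac{1-z_0}{1+\omega},\qquad0\le\omega\le rMq\eta^2\le1.$$
Thus $z\ge1$ if $F>0$, and $z\le-1$ if $F<0$. The other test examples have labels and predictions of size $O(M^{-1})$. For the predictions, note that the probes move $\mathbf w$ by at most $rM\eta\sqrt q\,|1-z_0|$, and that $|z_0|=O(\eta M^7/\varepsilon)$.

With $\rho=(r-q)/r\ge1/2$, it follows that
$$\mathrm E\big|p(f_m,Z)-\rho\,\mathbf 1\{F<0\}\big|=O(M^{-2}),$$
and likewise for $m-1$. Hence $\beta_m\ge\rho\Pr\{FF'<0\}-O(M^{-2})$, and $|\mathrm{CV}_m-R(f_m)|$ differs from $\rho\,\Xi$ by $O(M^{-1})$ in $L^2$. The claim follows from (17) and (18). □

### 6.2 Bias when every group supplies a basis vector

In their parsing experiment, Pahikkala et al. (2012) took one basis vector from each sentence, so that $n=m$. This worked well on their data. The next result shows that it admits no guarantee like Theorem 5, even after averaging over $m$.

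**Proposition 9** *For every $M$ there are a kernel and a distribution with $r=2$, one marked input per group, $\kappa\le5$ and $\lambda=\tau=M^{-8}$, such that*
$$\big|\mathrm E\,\mathrm{CV}_{m,m}-\mathrm E\,R(f_{m,m})\big|\to\frac1{48}\qquad(M\to\infty),$$
*uniformly over $M\le m\le2M$.*

*Proof* Let $D=M^3$ and $\varepsilon=M^{-4}$, and use the linear kernel on $\mathbb R^D$ with diagonal shift $\tau$. A group is determined by a uniform $u\in\{1,\dots,D\}$. Its unmarked example has input $D^{-1/2}(\operatorname{sgn}(u-v))_{v\le D}$, with $\operatorname{sgn}0=0$, and label $1/2$. Its marked example has input $\varepsilon\mathbf e_u$ and label 0.

With probability $1-O(1/M)$, the values of $u$ in the training groups and a test group are distinct. Number the training values increasingly. After rescaling the coefficients, the prediction at an unmarked input is $\sum_j\alpha_j\operatorname{sgn}(u-u_j)$, where $\boldsymbol\alpha$ minimizes
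$$\|\mathbf S\boldsymbol\alpha-\tfrac12\mathbf 1\|^2+6M^{-5}\|\boldsymbol\alpha\|^2,\qquad\mathbf S_{ij}=\operatorname{sgn}(i-j).$$
The marked test example has prediction 0 and loss 0.

The skew-symmetric matrix $\mathbf S$ has eigenvalues $(\omega+1)/(\omega-1)$, where $\omega^m=-1$. Its nonzero singular values are therefore at least $1/m$. Replacing $\boldsymbol\alpha$ by $\frac12\mathbf S^+\mathbf 1$ changes every prediction by at most $6M^{-5}m^4=O(1/M)$.

The prediction is a step function of $u$. Write its values on the $m+1$ gaps as $c_i=\frac12(1+(-1)^ib_i)$ for $0\le i\le m$. Then
$$c_m=-c_0,\qquad\alpha_i=\tfrac12(c_i-c_{i-1}),\qquad(\mathbf S\boldsymbol\alpha)_i=\tfrac12(c_{i-1}+c_i).$$
For even $m$, the matrix $\mathbf S$ is invertible, and the solution is $b_i=-1$. For odd $m$, its null space is spanned by the alternating vector. The minimum-norm least-squares solution is then $b_i=2i/m-1$, because its residual is proportional to that vector and its $\boldsymbol\alpha$ is orthogonal to it.

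A test group falls in each gap with equal probability, and in gap $i$ its loss is $b_i^2/32$. Hence $\mathrm E\,R(f_{m,m})$ tends to $1/32$ for even $m$ and to $1/96$ for odd $m$. Finally, $\mathrm E\,\mathrm{CV}_{m,m}=\mathrm E\,R(f_{m-1,m-1})$. □

### 6.3 Bias when held-out basis vectors are retained

Let $\mathrm{CV}^{\mathrm{keep}}$ be the estimate in which a held-out example leaves the squared loss but remains in the basis. Pahikkala et al. (2012) observed a large pessimistic bias for this variant and traced it to an inflated coefficient of the retained vector. The same mechanism can operate without any dependence between examples.

**Proposition 10** *For every $M\ge2$ there are a kernel and a distribution with $r=1$, $\kappa=2$, $\tau=1/2$ and $\lambda=(16M)^{-2}$ such that, almost surely,*
$$\mathrm{CV}^{\mathrm{keep}}_{m,n}-R(f_{m,n})\ge\frac n{4m}-\frac1M\qquad\text{for all }1\le n<m\le M.$$

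*Proof* Let $x$ be uniform on $[0,1]$ and let $y=1/M$. Take $k(x,x')=\gamma+(1-\gamma)\mathbf 1\{x=x'\}$ with $\gamma=1/(4M)$, so that $\lambda=\gamma^2/16$.

By symmetry, $f_{m,n}$ is a multiple of $\sum_{j\le n}k(\cdot,x_j)$. This sum is at least $\gamma n$ at the training inputs and equals $\gamma n$ elsewhere. The multiplier therefore lies in $[0,y/(\gamma n)]$, and $R(f_{m,n})\le y^2/4$.

Now hold out an example $i\le n$ and retain its basis vector. The function $(y/\gamma)k(\cdot,x_i)$ fits all remaining labels and has objective value $y^2/16$. Hence all training residuals of the minimizer $\sum_j\alpha_jk(\cdot,x_j)$ are at most $y/4$ in modulus.

Its value at a non-basis example is $z=\gamma\sum_j\alpha_j$, so $|z-y|\le y/4$. Its value at a basis vector $x_j$ is $z+(1-\gamma)\alpha_j$, so $|\alpha_j|\le y$ for $j\ne i$. It follows that $\gamma\alpha_i\ge3y/4-\gamma ny\ge y/2$. The prediction at $x_i$ is thus at least $y/(4\gamma)=1$. Each of these $n$ rounds has loss $(1-y)^2/4$, which proves the claim. □

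## 7 Conclusion

We have shown that RLS is hypothesis stable at most sample sizes, for every kernel and every distribution with finite second moments, with only polylogarithmic dependence on the regularization parameter. The same inequality controls the removal of basis vectors. Consequently, the fast CV estimate of Pahikkala et al. (2012) measures the performance of the trained sparse predictor with mean squared error $\tilde O(\sqrt{r/m})$ for most sample and basis sizes, whatever the dependence within groups. Such a guarantee can fail at prescribed sample sizes, when every group supplies a basis vector, and when held-out basis vectors are retained.

The results concern bounded performance measures, and they do not cover basis selection that compares different groups, such as greedy selection. Optimality of the rate is proved for ordinary RLS with $r\ge2$. We do not claim that the powers of the logarithms are optimal.

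## Appendix: Proof of (T1)

This argument is due to OpenAI (2026). By adding a small constant, assume that $g$ has no zeros on the cube. Let $\mathcal V_i$ be the space of functions $\sqrt{|g|}\,\pi$ with $\deg\pi\le i$. Let $\Pi_i$ be the orthogonal projection onto $\mathcal V_i\ominus\mathcal V_{i-1}$, which has rank $\binom\nu i$. Put $\Gamma=\sum_i(i-\nu/2)\Pi_i$ and $\|A\|_*^2=2^{-\nu}\sum_{x,x'}A_{xx'}^2$. Then $\|\Gamma\|_*^2=\nu/4$.

Multiplication by a coordinate is a symmetric orthogonal operator $X$ that maps $\mathcal V_i$ into $\mathcal V_{i+1}$. Hence $\Pi_iX\Pi_j=0$ for $|i-j|>1$. With $O=\sum_j\mathrm i^j\Pi_j$, we get $\Gamma X-X\Gamma=(OXO^*-O^*XO)/(2\mathrm i)$, so this commutator has operator norm at most 1. In particular, $|\Gamma_{xx'}|\le1/2$ for $x\ne x'$.

Let $w_l$ be the part of $\|\Gamma\|_*^2$ coming from pairs at Hamming distance $l$. Summing the squared norms of the $\nu$ commutators gives $\sum_llw_l\le\nu/4=\sum_lw_l$. Thus $w_1\ge\nu/4-2w_0$. If $I$ is the expectation to be bounded, the edges across which $g$ changes sign contribute at least $I/4-2w_0$ to $w_1$.

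Let $H$ be multiplication by $\operatorname{sgn}(g(x))\prod_ix_i$. This function takes equal values at the two ends of each such edge, so $I\le2\|\Gamma H+H\Gamma\|_*^2$.

Orthogonality of characters gives $\Pi_iH\Pi_j=0$ for $i+j<\nu-d$. Give the pair $(A,B)=(i-\nu/2,\ \nu/2-j)$ probability $\|\Pi_iH\Pi_j\|_*^2$. Then $A$ and $B$ have the same centered binomial law, and $B-A\le d$. With $\phi(t)=t|t|$, we have $\mathrm E\phi(A)=\mathrm E\phi(B)$, and therefore
$$\|\Gamma H+H\Gamma\|_*^2=\mathrm E(A-B)^2\le2\,\mathrm E|\phi(B)-\phi(A)|=4\,\mathrm E(\phi(B)-\phi(A))_+\le4d\,\mathrm E(|A|+|B|)\le4d\sqrt\nu.$$
This gives $I\le8d\sqrt\nu$. □
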